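# Full Approximation Order and Minimax Estimation With C¹ Quadratic Splines on Designed, Nearly Equilateral Triangulations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The spatial effect in a generalized geoadditive model is sometimes fitted by continuously differentiable quadratic splines, a choice that standard approximation theory does not cover. On a small perturbation of the equilateral mesh of width $h$, these splines have only $O(1/h)$ degrees of freedom, and no nonzero one is compactly supported. On the equilateral mesh itself they fail to converge. We determine the best accuracy that such perturbations can give. For functions with $m$ bounded derivatives it is exactly of order $h^{\min(m/2,3)}$, and for each small $h$ one deterministic triangulation, with angles arbitrarily close to $60^\circ$, attains it for all $m$. Thus the full order $h^3$ is possible without locally supported splines. On these triangulations, under regularity conditions and with suitable tuning, the penalized quasi-likelihood estimator attains the minimax rate $n^{-m/(2m+2)}$ for $2\le m\le6$. Spline-backfitted confidence bands are valid for $3\le m\le6$, whereas on the equilateral mesh their coverage can tend to zero. The triangulations are specially designed, and the constants are large.

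**KEYWORDS:** Approximation order; Bivariate splines; Confidence band; Minimax rate; Triangulation.

## 1. Introduction

Bivariate splines over triangulations are a standard tool for smoothing data on irregular domains. Yu et al. (2019) used them for the spatial component of a generalized geoadditive model (GGAM) and derived simultaneous confidence bands (SCBs) for the covariate effects. For splines of degree $d$ and smoothness $r$ on a mesh of width $h$, their error bound contains the approximation term $h^{d+1}$. This order is guaranteed when $d\ge3r+2$ (de Boor and Höllig 1988) and can fail otherwise (de Boor and Jia 1993).

To motivate our question, consider their first simulation study, which takes $d=2$ and $r=1$. Its three triangulations have 109, 163, and 237 triangles. By Euler's formula they have 79, 83, and 91 boundary vertices. On a generic triangulation of a simply connected polygon, the dimension of the $C^1$ quadratics is the number of boundary vertices plus three (Billera 1988; Whiteley 1991). The generic dimensions are therefore 82, 86, and 94, so doubling the number of triangles adds only twelve parameters. How well can a space whose size is set by the boundary fit a surface in the interior? In particular, how well can it do on the nearly equilateral meshes favored by the max-min angle criterion?

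Earlier work suggests a pessimistic answer. On the equilateral mesh, some smooth functions cannot be approximated at all (de Boor and DeVore 1983). For certain translation-invariant spaces, convergence under refinement is equivalent to having a stable, locally supported partition of unity (de Boor and DeVore 1985). The classical remedy is to split the triangles so that locally supported quadratics appear (Powell and Sabin 1977), which raises the dimension to order $h^{-2}$. Recent work on general triangulations, such as Nazir, Schilling, and Tymoczko (2023), concerns the dimension. The statistical theory of Lai and Wang (2013) and Huang and Su (2021) requires a higher degree for $C^1$ splines.

In this article we show that local support is unnecessary. Moving the vertices of the equilateral mesh by an arbitrarily small fixed fraction of $h$ can give the error $h^{m/2}$ for functions with $m\le6$ bounded derivatives, and no such displacement gives a better order. The term $h^3$ is thus attainable, but uniformly it requires six derivatives instead of three. Per degree of freedom, these quadratics have the order of quintics. As a result, the GGAM estimator can converge at the rate $n^{-3/7}$. For quadratic spaces of dimension $h^{-2}$, the usual balance of bias and variance stops at $n^{-3/8}$.

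The construction uses narrow ridge splines to carry numbers from the boundary into the interior. Displaced vertices copy these numbers and convert them into curvature. Assembling a prescribed response from small mechanisms is a familiar idea in the theory of composites (Camar-Eddine and Seppecher 2003). Our final approximation step follows Strang and Fix (1973). The statistical proofs adapt the concavity argument of Huang (2001) and the two-stage analysis of Liu, Yang, and Härdle (2013).

The article is organized as follows. Section 2 gives the model, the approximation theorem, and the convergence rate. Section 3 treats the SCBs. Section 4 constructs the triangulation, and Section 5 concludes. The assumptions are listed in Appendix A, and the remaining proofs are in Appendix B.

## 2. Methodology

### 2.1. Model Setup

Let $\Omega\subset\mathbb R^2$ be a bounded, connected, open polygon with Lipschitz boundary, possibly with holes. We observe $n$ independent copies of $(Y,\mathbf X,\mathbf S)$, with covariates $\mathbf X\in[0,1]^p$ and location $\mathbf S\in\Omega$. For a link function $g$,

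$$g\{\mathrm E(Y\mid\mathbf X=\mathbf x,\mathbf S=\mathbf s)\}=\eta(\mathbf x,\mathbf s)=\sum_{k=1}^p\beta_k(x_k)+\alpha(\mathbf s).\tag{1}$$

The quasi-likelihood $\ell$ satisfies $\partial_\vartheta\ell(\vartheta,y)=(y-\vartheta)/\{\sigma^2V(\vartheta)\}$. We write $q_j(t,y)=\partial_t^j\ell\{g^{-1}(t),y\}$ and $\rho_2=\{(g^{-1})'\}^2/\{\sigma^2V(g^{-1})\}$.

### 2.2. Spline Approximation

For $0\le\epsilon\le1/10$, an *$(h,\epsilon)$-triangulation* $\triangle$ is obtained from the equilateral triangulation of the plane with side $h$ by moving each vertex at most $\epsilon h$. All its angles are $60^\circ+O(\epsilon)$.

Let $\mathbb S_2^1(\triangle)$ consist of the functions in $C^1(\Omega)$ that agree with a quadratic on $\tau\cap\Omega$ for each $\tau\in\triangle$. Let $\|\cdot\|_{m,\infty}$ be the norm of the Sobolev space $\mathcal W^{m,\infty}(\Omega)$, and let $\mathcal E(f)=\int_\Omega(f_{11}^2+2f_{12}^2+f_{22}^2)$ be the thin-plate energy. Constants $c,C>0$ never depend on $h$, $n$, or $f$.

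**Theorem 1.** Fix $0<\epsilon\le1/10$, and let $h$ be sufficiently small.

(i) For every $(h,\epsilon)$-triangulation, $\mathbb S_2^1(\triangle)$ has dimension at most $C/h$ and has no nonzero element with compact support in $\Omega$. For each integer $m\ge1$,

$$\sup_{\|f\|_{m,\infty}\le1}\ \inf_{\zeta\in\mathbb S_2^1(\triangle)}\|f-\zeta\|_{L_2}\ge c\,h^{\min(m/2,3)}.$$

(ii) There is an $(h,\epsilon)$-triangulation $\triangle_h^*$, depending only on $\Omega$, $h$, and $\epsilon$, with the following property. For each integer $m\ge1$ and each $f\in\mathcal W^{m,\infty}(\Omega)$, some $\zeta\in\mathbb S_2^1(\triangle_h^*)$ satisfies

$$\|f-\zeta\|_\infty\le C\,h^{\min(m/2,3)}\|f\|_{m,\infty}.$$

If $m\ge2$, this spline also satisfies $\mathcal E(\zeta)\le C\|f\|_{m,\infty}^2$.

### 2.3. Penalized Quasi-Likelihood Estimators

Let $\mathcal U_k^0$ be the space of cubic splines $u$ on $[0,1]$ with $J$ equally spaced interior knots and $\mathrm Eu(X_k)=0$. As in Yu et al. (2019), the estimators $\widehat\beta_k$ and $\widehat\alpha$ maximize

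$$\sum_{i=1}^n\ell\Big[g^{-1}\Big\{\sum_{k=1}^pu_k(X_{ik})+\zeta(\mathbf S_i)\Big\},Y_i\Big]-\frac\lambda2\mathcal E(\zeta)\tag{2}$$

over $u_k\in\mathcal U_k^0$ and $\zeta\in\mathbb S_2^1(\triangle)$.

**Theorem 2.** Under Assumptions (A1)–(A5) in Appendix A, with $2\le m\le6$ and $\triangle=\triangle_h^*$,

$$\sum_{k=1}^p\|\widehat\beta_k-\beta_k\|_{L_2}+\|\widehat\alpha-\alpha\|_{L_2}=O_P(r_n),\qquad r_n=(nh)^{-1/2}+h^{m/2}.$$

In particular, $h\asymp n^{-1/(m+1)}$ gives the rate $n^{-m/(2m+2)}$.

This is the minimax rate over balls of $\mathcal W^{m,\infty}(\Omega)$, even in Gaussian regression without covariates (Stone 1982).

## 3. Two-Stage Estimator and Simultaneous Confidence Band

Let $K$ be a kernel, $b$ a bandwidth, and $K_b=K(\cdot/b)/b$. The spline-backfitted local linear estimator $\widehat\beta_k^{\rm SBL}(x)$ is the first coordinate of the maximizer $(a_0,a_1)$ of

$$\sum_{i=1}^n\ell\Big[g^{-1}\Big\{a_0+a_1\frac{X_{ik}-x}{b}+\sum_{k'\ne k}\widehat\beta_{k'}(X_{ik'})+\widehat\alpha(\mathbf S_i)\Big\},Y_i\Big]K_b(X_{ik}-x).$$

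The oracle estimator $\widehat\beta_k^o(x)$ uses the true $\beta_{k'}$ and $\alpha$ instead.

**Theorem 3.** Suppose Assumptions (A1)–(A6) hold, $\triangle=\triangle_h^*$, $3\le m\le6$, and $h\asymp n^{-a}$ with

$$\frac4{5m}<a<\frac{12}{5(m+4)}.\tag{3}$$

Then, for some $c>0$,

$$\sup_{b\le x\le1-b}|\widehat\beta_k^{\rm SBL}(x)-\widehat\beta_k^o(x)|=O_P(n^{-2/5-c}).$$

For $m=5$ and $m=6$, the range (3) contains the minimax choice $a=1/(m+1)$. It also contains the range $1/6<a<1/5$ that Yu et al. (2019) prescribe for $d=2$. Their band is

$$\widehat\beta_k^{\rm SBL}(x)\pm\sigma_{n,k}(x)Q_b(\delta),\qquad b\le x\le1-b.\tag{4}$$

Here, with $f_k$ the density of $X_k$, $a_b=(-2\log b)^{1/2}$, and $c_K$ a constant determined by the kernel,

$$\sigma_{n,k}^2(x)=\frac{\int K^2}{nb\,f_k(x)\,\mathrm E\{\rho_2(\eta)\mid X_k=x\}},\qquad Q_b(\delta)=a_b+\frac{c_K-\log(-\log\sqrt{1-\delta})}{a_b}.$$

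Their Theorem 2 states that the same band centered at $\widehat\beta_k^o$ has limiting coverage $1-\delta$ for each $\delta\in(0,1)$. It requires their conditions (A1)–(A4), (A7), and (A8)(ii), none of which involves the triangulation.

**Corollary 1.** Under these conditions and those of Theorem 3, the band (4) has limiting coverage $1-\delta$.

Indeed, a fixed change in $\delta$ changes the half-width by order $(nb\log n)^{-1/2}$, which dominates $n^{-2/5-c}$. The next result shows that the displacement of the vertices cannot be omitted. It rests on the classical failure of approximation on the equilateral mesh.

**Proposition 1.** There is a Gaussian model with $p=1$ and infinitely differentiable $\alpha$, satisfying (A1)–(A4), for which the following holds. On the equilateral mesh, under (A5) and (A6), $\|\widehat\alpha-\alpha\|_{L_2}\ge\|\alpha\|_{L_2}>0$, and the coverage of (4) tends to zero.

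## 4. Implementation

This section places the vertices. After an affine change of variables, the undisplaced mesh has vertex set $\mathbb Z^2$ and edge directions

$$e_1=(1,0),\qquad e_2=(0,1),\qquad e_3=(1,1).$$

Its rows, columns, and diagonals are the integer level lines of $l_1=y$, $l_2=x$, and $l_3=x-y$. Distances are measured in the norm $\max_j|l_j|$. Each vertex will move at most once, by $\theta e_j$ with $|\theta|\le\epsilon$.

A *spline* is a $C^1$ function that is quadratic on each triangle. A *profile* is a univariate $C^1$ quadratic spline with integer knots, and a *$j$-ridge* is a function $u(l_j)$ with $u$ a profile. A ridge remains a spline of a displaced mesh wherever its knot lines are not bent. Put

$$\Lambda(y)=(1-|y|)_+,\qquad N(y)=\int_0^1\Lambda(y-t)\,dt,\qquad H(x)=\int_0^1(x-t)_+\,dt.$$

Then $N$ is the quadratic B-spline with knots $-1,0,1,2$. The *hinge* $H$ has knots $0,1$ and is affine on each side of $[0,1]$.

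### 4.1. Two Local Moves

We use the following fact twice. Let $\phi$ be continuous and piecewise linear, with no crease parallel to $e_3$. Then $\int_0^{t_0}\phi(\cdot-te_3)\,dt$ is $C^1$, and it is quadratic on any region where the path of integration crosses the same creases. The reason is that its gradient is the integral of the piecewise constant function $\nabla\phi$.

#### 4.1.1. The Tap

Move $(0,0)$ and $(1,1)$ by $-\theta e_1$, and set

$$W_\theta(x,y)=\int_0^1\{x-t+\theta\Lambda(y-t)\}_+\,dt.$$

The creases of $\{x+\theta\Lambda(y)\}_+$ are the displaced column through $(0,-1)$, $(-\theta,0)$, $(0,1)$ and three half-rows. The pieces of $W_\theta$ are bounded by these creases, their translates by $e_3$, and the segments joining those three points to their translates. All are unions of displaced edges, so $W_\theta$ is a spline. Moreover, $|W_\theta-H(x)|\le|\theta|$, and

$$W_\theta=H(x)+\theta N(y)1\{x>0\}\quad\text{outside the box }[-1,2]^2.\tag{5}$$

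Thus the hinge passes unchanged and emits a half-infinite B-spline ridge. The move bends the two knot lines of the hinge and one line of the third direction. It bends no line parallel to the emitted ridge.

Since $H(1-x)-H(x)$ is affine, the symmetries and translations of the mesh give a tap for any hinge and any B-spline ridge crossing it, emitted toward either side.

#### 4.1.2. The Source

Move $(0,0)$ to $(\epsilon,\epsilon)$, which bends no diagonal. The displaced row and column divide $[-1,1]^2$ into four quadrilaterals. Let $\phi=0$ on the lower two. On the upper left and upper right ones, respectively, let

$$\phi=y-\frac{\epsilon(1+x)}{1+\epsilon},\qquad\phi=(1+\kappa)\Big\{y-\frac{\epsilon(1-x)}{1-\epsilon}\Big\},\qquad\text{where }\kappa=\frac{2\epsilon^2}{(1+\epsilon)(1-2\epsilon)}.$$

Each expression vanishes on its edge of the displaced row, and both equal $1/(1+\epsilon)$ at $(0,1)$. Hence $\phi$ is continuous.

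The function $\psi=\phi-y_+$ vanishes on the left and bottom sides of the square, and $\psi(1,1)=\kappa$. Extend $\psi$ to the plane by truncating each coordinate to $[-1,1]$, and put

$$G=\int_0^\infty\psi(\cdot-te_3)\,dt.$$

The creases of $\psi+y_+$ lie on displaced rows and columns. Therefore $G+y_+^2/2$ is a spline of the displaced mesh.

The function $G$ vanishes unless $x,y\ge-1$, and

$$G=\begin{cases}P_1(y),&x-y\ge2,\\ P_2(x),&y-x\ge2,\\ \kappa y+P_3(x-y),&x,y\ge1.\end{cases}\tag{6}$$

Each $P_j$ is a profile that is affine on both sides of $[-2,2]$. Also $\int P_1''=\kappa>0$.

### 4.2. Wires

Fix a positive integer $k_0$, and let $R=10^5k_0$. The lines $l_j\in R/2+R\mathbb Z$ are called *rails*. For an arithmetic progression of integers $t_1<\dots<t_9$, the profile

$$w=\sum_{r=1}^9\omega_rH(\cdot-t_r),\qquad(\omega_r)=(1,-2,1,1,-2,1,1,-2,1),$$

is supported in $[t_1,t_9+1]$. We use it to define *wires*, each supported in a strip and indexed by a period $i\in\mathbb Z$ and a track $\nu$:

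- A column wire is $w(x)$ with $t_r=iR+100\nu+10r$, where $1\le\nu\le9k_0$.
- A row wire is $w(y)$ with $t_r=iR+1000\nu+100r$, where $\nu\in\{0,1\}$.

Parallel strips are more than 8 apart, and more than 8 from any parallel rail. The rails and the knot lines of all wires are called *reserved*.

**Lemma 1.** Let $w$ be a column wire and $j\in\{1,3\}$, or a row wire and $j=2$. Let $u$ be a profile supported in a bounded interval $I$. Let the *zone* $Z$ consist of the points within distance 4 of the intersection of $\{l_j\in I\}$ with the strip of $w$.

If $|\theta|\le\theta_0(u,\epsilon)$, there are taps in $Z$ and a $C^1$ function $U$, bounded by a constant depending on $u$, such that:

(a) $U$ is quadratic on every triangle that these taps leave unmoved. Outside $Z$, it equals $\theta u(l_j)$ on the side of the wire toward which $e_j$ points, and zero elsewhere.

(b) On $Z$, the following are splines of the displaced mesh: $w+U$, every $j$-ridge, and every ridge of the third direction whose knot lines are reserved.

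*Proof.* Write $u=\sum_ic_iN(\cdot-i)$. For each $i$ in increasing order, we choose one hinge of $w$. If its weight is $\omega$, we tap it with parameter $\theta c_i/\omega$ to emit $\theta c_iN(l_j-i)$.

In making this choice, exclude the hinges used for the previous six values of $i$. Also exclude any hinge at which the tap would bend a reserved line of the third direction. There is at most one of the latter. Indeed, if the third direction is diagonal, only rails are reserved. Otherwise $w$ is a column wire, and the nine candidate rows are 10 apart and span a distance of 80. Reserved rows occur singly or in adjacent pairs, with gaps of at least 99.

One of the nine hinges is therefore always available. Each box in (5) lies within distance 3 of its base vertex, so the chosen boxes are disjoint and lie in $Z$.

Let $U$ be the sum, over the taps, of $\omega$ times the difference between the tap spline and its hinge. Then (a) follows from (5). On each box, $w+U$ is a multiple of that tap's spline plus an affine function and a $j$-ridge. No tap bends a line of direction $e_j$ or a reserved line of the third direction. This proves (b). ∎

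Adding $cU$ to a wire $cw$ thus emits the ridge $c\theta u(l_j)$. The mesh depends on $\theta$ but not on the amplitude $c$.

### 4.3. Triangulation Selection

We will use Lemma 1 to move the knots in (6) onto rails. Define

$$\bar P_j(t)=\sum_{i\in\mathbb Z}P_j(iR)\,N(t/R-i+1/2),\qquad u_j=\bar P_j-P_j.$$

The knots of $\bar P_j$ lie in $R/2+R\mathbb Z$. The operation $P_j\mapsto\bar P_j$ reproduces affine functions, so $u_j$ is supported in $[-3R/2,3R/2]$. Put

$$T=G+u_1(y)1\{x\ge10R\}+u_2(x)1\{y\ge10R\}+u_3(x-y)1\{x\ge10R\}.\tag{7}$$

Outside the ball of radius $14R$, the function $T$ is locally an affine function plus a ridge whose knot lines are rails.

Let $\Gamma$ be the lattice generated by $R(100,1)$ and $R(-1,100)$. Its points, called *sites*, are at least $99R$ apart, and

$$l_j(\Gamma)=R\mathbb Z\quad(j=1,2,3),\qquad R'\mathbb Z^2\subset\Gamma\quad\text{for }R'=10001R.\tag{8}$$

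Finally, divide the plane into a grid of square *blocks* of side $A$, a multiple of $R$.

**Proposition 2.** There are constants $C_0$ and $C$, depending only on $k_0$ and $\epsilon$, with the following property. Let $L\ge1$ and $A\ge C_0\sqrt L$. For each block meeting $[-L,L]^2$, fix a space of functions on its sites, of dimension at most $k_0$. Call $\gamma:\Gamma\to\mathbb R$ admissible if it belongs to these spaces on these blocks and vanishes elsewhere.

There is one displaced mesh on which every admissible $\gamma$ has a spline $\zeta$ with

$$\sup_{\mathbb R^2}\Big|\zeta-\sum_{z\in\Gamma}\gamma(z)T(\cdot-z)\Big|\le C\max|\gamma|.\tag{9}$$

*Proof.* In each block, choose sites $z_r$ that maximize the absolute interpolation determinant of its space. Cramer's rule gives functions $v_r$, at most $k_0$ in number and independent of $\gamma$, such that on this block

$$\gamma(z)=\sum_r\gamma(z_r)v_r(z),\qquad|v_r|\le1.$$

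Let $\theta_0\le1$ serve in Lemma 1 for all the profiles below, which are finite in number up to translation. We define $\zeta$ as the sum of the terms introduced in three steps.

*Step 1: Bring in the coefficients.* For each block and each $r$, add four entire row wires of track 1 with amplitude $\theta_0^{-3}\gamma(z_r)$. Call them *feeders*. Two of them, $40R$ apart, lie in the middle third of the horizontal band of blocks just below the given block. The other two lie similarly in the band just above.

A band receives at most $2k_0(2L/A+2)$ pairs, and its middle third contains at least $A/(3R)-2$ periods. For large $C_0$, each pair can therefore be given its own 41 consecutive periods. We also take $C_0>100R$.

*Step 2: Spread them over the block.* Color the blocks by their two indices modulo 3. Give each color its own $k_0$ column tracks, one for each $r$.

Consider a block, an index $r$, and a period within $15R$ of the horizontal range of the block. By Lemma 1, emit the corresponding column wire upward from a lower feeder, with amplitude $\theta_0^{-2}\gamma(z_r)$. Emit its negative upward from an upper feeder. The resulting segment stays within the $3\times3$ array of blocks around the given one, so segments on the same track never overlap.

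Each time, choose from the pair of feeders one whose zone misses all balls of radius $14R$ about sites. This is possible because the two candidate zones have diameter less than $R$ and differ by a translation of length $40R$. They are too far apart to meet the same ball, and too close to meet two different balls.

*Step 3: Convert them at the sites.* Take a site $z$ of the block as origin. To *send* $\gamma(z)u$ from period $i$ means to apply Lemma 1 to each of the block's column wires in that period, with $\theta=\theta_0^2v_r(z)$. The emitted ridges add up to $\gamma(z)u(l_j)$. Perform the following operations.

1. Send $\gamma(z)N(\cdot-1)$ along $e_1$ from period $-1$.
2. Place a source at $z$, and add $\gamma(z)G$.
3. From period 10, send $\gamma(z)\{u_1-N(\cdot-1)\}$ along $e_1$ and $\gamma(z)u_3$ along $e_3$.
4. Send the row wire of period 10 and track 0, with amplitude $\theta_0^{-1}\gamma(z)$, along $e_1$ from period $-3$. Send its negative from period 2. For these two operations use $\theta=\pm\theta_0v_r(z)$.
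5. From this row wire, emit $\gamma(z)u_2(x)$ along $e_2$, using $\theta=\theta_0$.

All these zones lie in the ball of radius $14R$ about $z$. Outside this ball, the terms of Step 3 add up to $\gamma(z)T(\cdot-z)$. Inside it, they differ from that function by at most $C\max|\gamma|$. The terms of Steps 1 and 2 form wires with bounded overlap and amplitudes at most $C\max|\gamma|$. This gives (9). No displacement depends on $\gamma$.

It remains to check that $\zeta$ is a spline. Every term is $C^1$ and is quadratic on every unmoved triangle. The zones and the source squares are pairwise disjoint, so we may examine them one at a time.

On a source square, operation 1 contributes $\gamma(z)y_+^2/2$, and no wire or rail is present. Hence $\zeta$ is $\gamma(z)(G+y_+^2/2)$ plus a quadratic, which is a spline.

On a zone with emission direction $e_j$, the input wire and its own output form a multiple of $w+U$. The other terms are of four kinds.

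- Other wires crossing the zone have reserved knot lines and are not parallel to the input wire.
- Sites whose balls miss the zone contribute, locally, affine functions and ridges with knots on rails. No rail parallel to the input wire meets the zone.
- At the zone's own site, if it has one, the other emitted ridges that reach the zone have direction $e_j$.
- At that site, (6) shows that $G$ is a $j$-ridge plus an affine function in operations 3 and 5. It is affine in operations 1 and 4.

By Lemma 1(b), all these terms are splines on the zone. ∎

## 5. Concluding Remarks

On small perturbations of the equilateral mesh, the best order of $C^1$ quadratics is determined by two elementary limits: their dimension and their degree. At the same time, meshes with almost identical angles can give a minimax estimator or an inconsistent one. The max-min angle criterion alone therefore cannot justify the choice $d=2$, $r=1$.

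Our results identify what the best mesh can do. The constants in Section 4 are far too large for practical use, and the meshes for different $h$ are not dilates of one fixed mesh. We make no claim about the output of standard Delaunay generators. Finding a checkable condition for convergence on such meshes remains open.

## Appendix A: Regularity Assumptions

(A1) Each $\beta_k$ belongs to $C^3[0,1]$ and satisfies $\mathrm E\beta_k(X_k)=0$. Also $\alpha\in\mathcal W^{m,\infty}(\Omega)$ for an integer $2\le m\le6$.

(A2) The density of $(\mathbf X,\mathbf S)$ is bounded away from zero and infinity on $[0,1]^p\times\Omega$.

(A3) The function $g^{-1}$ is $C^3$ on $\mathbb R$ with nonvanishing derivative, $V$ is positive and $C^2$, and $q_2(t,y)<0$ for all $t$ and all $y$ in the range of $Y$.

(A4) For some $c>0$, $\mathrm E\{\exp(c|Y|)\mid\mathbf X,\mathbf S\}$ is bounded.

(A5) The tuning parameters satisfy $h\asymp n^{-a}$ with $0<a<2/(m+2)$, $J\asymp1/h$, and $\lambda\asymp nh^m$.

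(A6) The kernel is a symmetric Lipschitz density supported on $[-1,1]$. For some $\upsilon>1/5$, $n^{-1/5}(\log n)^{-\upsilon}\ll b\ll n^{-1/5}(\log n)^{-1/5}$.

Assumptions (A3) and (A4) cover the usual Gaussian, logistic, Poisson, and negative binomial models. Assumption (A4) is stronger than the moment condition of Yu et al. (2019). The lower bound on $\lambda$ in (A5) controls the triangles cut by $\partial\Omega$.

## Appendix B: Proofs

Throughout, $D_j$ denotes differentiation along $e_j$.

### B.1. Proof of Theorem 1

**Part (i).** Extend a compactly supported element by zero to a spline on the plane. Across an edge $e$ with normal $\mathbf n_e$, its Hessian jumps by $c_e\mathbf n_e\mathbf n_e^\top$. The signed jumps around any vertex sum to zero.

Suppose some jump is nonzero. Among the endpoints of edges with $c_e\ne0$, take one that is farthest along a fixed edge direction of the equilateral mesh. Since $\epsilon\le1/10$, three of its six edges lead strictly farther, and so carry no jump. The other three have distinct slopes, so their matrices $\mathbf n_e\mathbf n_e^\top$ are linearly independent. Their jumps vanish too, a contradiction. The spline is thus a single quadratic with compact support, and hence zero.

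It follows that an element of $\mathbb S_2^1(\triangle)$ is determined by its pieces on the $O(1/h)$ triangles meeting $\partial\Omega$. This bounds the dimension.

Now choose $M\asymp1/h$ at least twice the dimension. Place in $\Omega$ disjointly supported translates $\phi_1,\dots,\phi_M$ of a smooth bump, with width of order $h^{1/2}$ and height of order $h^{m/2}$, so that $\|\sum\pm\phi_i\|_{m,\infty}\le1$. Let $\Pi$ be the $L_2$ projection onto the spline space. The squared distance of $\sum\pm\phi_i$ from that space, averaged over the signs, is

$$\sum_i\|\phi_i-\Pi\phi_i\|_{L_2}^2\ge(M-\operatorname{rank}\Pi)\|\phi_1\|_{L_2}^2\ge ch^m.$$

Finally, each triangle contains a disk of radius $ch$. By scaling, the squared $L_2$ distance of $s_1^3$ from the quadratics on that disk is at least $ch^8$. Summing over the interior triangles gives the lower bound $ch^3$.

**Part (ii).** It suffices to treat $m\le6$ and $\|f\|_{m,\infty}\le1$. We work in the coordinates of Section 4.

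*Reproduction of quadratics.* By (7), the distribution $\mu=D_1D_2D_3T$ has compact support. Let $\{i,j,k\}=\{1,2,3\}$. On any strip of bounded width parallel to $e_j$, the function $D_iD_kT$ vanishes far in the direction $-e_j$ and equals $\pm\bar P_j''(l_j)$ far in the direction $e_j$. Integrating along $e_j$ shows that the image of $\mu$ under $l_j$ is $\pm\bar P_j''$. This function is constant between consecutive rails. Identifying $l_j$ with its coefficient vector, we obtain

$$\widehat\mu(0)=\kappa,\qquad\widehat\mu(t\,l_j)=0\quad\text{for }t\in(2\pi/R)\mathbb Z\setminus\{0\}.\tag{B.1}$$

Let $\nabla_jF=F-F(\cdot-R'e_j)$ and $B=\nabla_1\nabla_2\nabla_3T$. Then $B$ is the convolution of $\mu$ with three segment measures, so it is compactly supported. It is bounded because $T$ is locally bounded, and

$$\widehat B(\omega)=\widehat\mu(\omega)\prod_{j=1}^3\int_0^{R'}e^{-\mathrm it\,\omega\cdot e_j}\,dt.$$

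In particular, $\widehat B(0)\ne0$.

Let $\omega\ne0$ satisfy $\omega\cdot\Gamma\subset2\pi\mathbb Z$. By (8), each integral with $\omega\cdot e_j\ne0$ vanishes. If $\omega\cdot e_j=0$ for some $j$, the other two integrals vanish. In that case $\omega=t\,l_j$ with $t\in(2\pi/R)\mathbb Z$ by (8), so $\widehat\mu(\omega)=0$ by (B.1). In both cases three factors vanish, and $\widehat B$ has a zero of order three at $\omega$.

Poisson summation now gives, almost everywhere,

$$\sum_{z\in\Gamma}q(z)B(\cdot-z)=(\det\Gamma)^{-1}B*q$$

for every quadratic $q$. The right side defines an invertible operator on quadratics that commutes with translations. Its inverse is therefore given by a finite linear combination $\mathcal L$ of translations.

For smooth, compactly supported $F$, put $\gamma_F=\nabla_1\nabla_2\nabla_3\mathcal LF$. Summation by parts gives

$$\sum_z\gamma_F(z)T(\cdot-z)=\sum_z(\mathcal LF)(z)B(\cdot-z).$$

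The operator on the right is local and reproduces quadratics. Hence Taylor's formula yields

$$\max|\gamma_F|+\Big\|F-\sum_z\gamma_F(z)T(\cdot-z)\Big\|_{L_\infty}\le C\|D^3F\|_\infty,\tag{B.2}$$

where $D^jF$ collects the derivatives of order $j$.

*Reduction to few coefficients per block.* Extend $f$ to a compactly supported function with comparable norm (Stein 1970, chap. VI). In the present coordinates, $\|D^jf\|_\infty\le Ch^j$ for $j\le m$, and the support lies in $[-L/2,L/2]^2$ with $L\asymp1/h$.

Let $\chi_i=\chi(\cdot/A-i)$, $i\in\mathbb Z^2$, be a smooth partition of unity with $\chi$ supported in $[-1,1]^2$. Set $F=\sum_i\chi_i\pi_i$, where $\pi_i$ is the Taylor polynomial of $f$ of degree $m-1$ at $Ai$.

Take $k_0=16\cdot21$, and let $A$ be the least multiple of $R$ exceeding $C_0\sqrt L$. For small $h$, the values of $\gamma_F$ on a block depend linearly on at most 16 polynomials $\pi_i$ of degree at most five. They therefore lie in a space of dimension at most $k_0$ that depends on neither $f$ nor $m$. Proposition 2, applied to these spaces, defines $\triangle_h^*$.

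Neighboring Taylor polynomials satisfy $|D^j(\pi_i-\pi_{i'})|\le Ch^mA^{m-j}$ where their cutoffs overlap. Since $A\asymp h^{-1/2}$,

$$\|F-f\|_\infty\le Ch^{m/2},\qquad\|D^jF\|_\infty\le C\{h^j+h^{(m+j)/2}\}\quad(j=2,3).$$

By (9) and (B.2), some spline satisfies $\|\zeta-F\|_\infty\le C\|D^3F\|_\infty\le Ch^{m/2}$. This proves the error bound.

If $m\ge2$, compare $\zeta$ on each triangle with an affine Taylor polynomial of $F$. Equivalence of norms on quadratics gives

$$\|D^2\zeta\|_\infty\le C(\|D^2F\|_\infty+\|D^3F\|_\infty)\le Ch^2.$$

In the original coordinates the Hessian is bounded, and so is the energy. ∎

### B.2. Proof of Theorem 2

Write $P_n$ for the sample average. Let $\mathcal G$ be the space of functions $t=\sum_kt_k(x_k)+t_0(\mathbf s)$ allowed in (2), with norm

$$\|t\|_*^2=\mathrm Et^2+\lambda n^{-1}\mathcal E(t_0).$$

The components are orthogonal under the product of the marginal laws, so (A2) gives $\mathrm Et^2\asymp\sum_{k=0}^p\|t_k\|_{L_2}^2$. By Theorem 1(i), $\dim\mathcal G\le C/h$.

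Agmon's inequality $\|t_0\|_\infty^2\le C\|t_0\|_{L_2}\|t_0\|_{H^2}$ and the spline inequality $\|t_k\|_\infty\le CJ^{1/2}\|t_k\|_{L_2}$ give

$$\sum_{k=0}^p\|t_k\|_\infty\le C\xi_n\|t\|_*,\qquad\xi_n=h^{-m/4}.\tag{B.3}$$

By (A5), $\xi_nr_n$ tends to zero at a polynomial rate.

Let $W$ be any fixed function of one observation with $|W|\le C(1+|Y|)$. By (B.3), the squares of an orthonormal basis of $\mathcal G$ sum to at most $C\xi_n^2$. Truncate $Y$ at $C\log n$, which has a negligible effect by (A4). The matrix Bernstein inequality (Tropp 2012), with summands of norm $O(\xi_n^2\log n)$ and variance $O(\xi_n^2)$, gives

$$\sup_{\|t\|_*,\|t'\|_*\le1}|(P_n-\mathrm E)Wtt'|=O_P\{\xi_n(\log n/n)^{1/2}\}=o_P(1).\tag{B.4}$$

Theorem 1(ii) and cubic spline approximation provide $\eta^*\in\mathcal G$ whose components are uniformly within $Ch^{m/2}$ of those of $\eta$. Its spatial component has bounded energy. Let $\Phi(t)$ be the criterion (2) at $\eta^*+t$, divided by $n$. By (A3), $|q_j(\cdot,y)|\le C(1+|y|)$ on bounded sets for $j\le3$.

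The functional $t\mapsto P_nq_1(\eta,Y)t$ has expected squared norm at most $C\dim\mathcal G/n$. Replacing $\eta$ by $\eta^*$ changes it by $O_P(h^{m/2})$, and the penalty contributes $O\{(\lambda/n)^{1/2}\}$. Thus $\Phi'(0)$ has norm $O_P(r_n)$.

For fixed $M$, (B.3) shows that $\eta^*+t\to\eta$ uniformly on the ball $\|t\|_*\le Mr_n$. Also $\mathrm E\{q_2(\eta,Y)\mid\mathbf X,\mathbf S\}=-\rho_2(\eta)\le-c$. Hence (B.4) gives $\Phi''\le-c\|\cdot\|_*^2$ on this ball with probability tending to one, where $c$ does not depend on $M$.

For large $M$, it follows that $\Phi<\Phi(0)$ on the boundary of the ball with probability close to one. By concavity, the maximizer $\widehat t$ then exists, is unique, and lies inside. Therefore $\|\widehat t\|_*=O_P(r_n)$, which proves the theorem. ∎

### B.3. Proof of Theorem 3

Let $\widetilde O_P$ denote a bound that is uniform in $x\in[b,1-b]$ and ignores powers of $\log n$. Uniform deviation bounds below follow from Bernstein's inequality on a polynomially fine grid, using (A4) and the Lipschitz property of $K$. Expectations of fitted functions are taken over a new observation. Put

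$$\mathbf v=(1,(X_k-x)/b)^\top,\qquad\mathbf K_x=K_b(X_k-x)\mathbf v,\qquad\Delta=\eta^*+\widehat t-\eta.$$

A superscript $-$ removes the $k$th component. Define

$$\delta_n=h^{m/2}+n^{-1/2}+(\xi_n+b^{-1})r_n^2.$$

By (3), $\delta_n=O(n^{-2/5-c})$ for some $c>0$, and $\xi_n\le(nb)^{1/2}$ for large $n$. We first show that

$$P_n\mathbf K_xq_2(\eta,Y)\Delta^-=\widetilde O_P(\delta_n).\tag{B.5}$$

Since $\sup_xP_n|\mathbf K_x|(1+|Y|)=O_P(1)$, the term $(\eta^*-\eta)^-$ contributes $O_P(h^{m/2})$.

For each member $t$ of an orthonormal basis of $\mathcal G$, the vector $\mathbf K_xq_2(\eta,Y)t^-$ has second moment $O(1/b)$. This follows from (A2), because $t^-$ does not involve $X_k$. After truncation it is bounded by $C\xi_nb^{-1}\log n$. The Bernstein and Cauchy–Schwarz inequalities give

$$(P_n-\mathrm E)\mathbf K_xq_2(\eta,Y)\widehat t^{\,-}=\widetilde O_P\{(nbh)^{-1/2}r_n\}=\widetilde O_P(\delta_n).$$

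Again by (A2), each coordinate of $t\mapsto\mathrm E\mathbf K_x\rho_2(\eta)t^-$ is a functional of bounded norm. Let $t_x\in\mathcal G$ represent it in the inner product

$$\langle t,t'\rangle=\mathrm E\rho_2(\eta)tt'+\lambda n^{-1}\mathcal E(t_0,t_0'),$$

where $\mathcal E(\cdot,\cdot)$ is the bilinear energy. Then $\|t_x\|_*\le C$ and $\|t_x\|_\infty\le C\xi_n$. Expand the score equation $\Phi'(\widehat t)t_x=0$ about $\eta$. Using (B.4) for the linear term and for $P_n(1+|Y|)\Delta^2=O_P(r_n^2)$, we obtain

$$\langle\widehat t,t_x\rangle=P_nq_1(\eta,Y)t_x+\widetilde O_P(h^{m/2}+\xi_nn^{-1/2}r_n+\xi_nr_n^2).$$

The first term on the right is centered and is $\widetilde O_P(n^{-1/2})$. This proves (B.5).

Now consider the local criteria on a small fixed neighborhood of $\mathbf a_x=(\beta_k(x),b\beta_k'(x))^\top$. We have $\mathrm E\mathbf K_x\mathbf v^\top\rho_2(\eta)\succeq cI$ and $\|\Delta^-\|_\infty=o_P(1)$. Hence, with probability tending to one, both criteria divided by $n$ have Hessians at most $-cI$ there, uniformly in $x$.

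The oracle score at $\mathbf a_x$ is $\widetilde O_P\{b^2+(nb)^{-1/2}\}$. Its maximizer is therefore within $\widetilde O_P(n^{-2/5})$ of $\mathbf a_x$. At that maximizer, Taylor's formula shows that the backfitted score equals

$$P_n\mathbf K_xq_2(\eta,Y)\Delta^-+\widetilde O_P(b^{-1}r_n^2+n^{-4/5})=\widetilde O_P(\delta_n).$$

By concavity and the Hessian bound, the two maximizers differ by $\widetilde O_P(\delta_n)$. ∎

### B.4. Proof of Proposition 1

On the equilateral mesh, the third distributional derivative of a spline is a sum of measures $c_e\mathbf n_e^{\otimes3}$ carried by the edges. Each normal is orthogonal to one mesh direction, so $D_1D_2D_3\zeta=0$.

Choose $\phi\in C_c^\infty(\Omega)$ such that $\alpha=D_1D_2D_3\phi$ is nonzero and $|\alpha|\le1$, where the derivatives are along unit vectors. Then $\alpha$ is orthogonal to every spline, including the constants. This gives the first assertion.

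Let $\beta_1=0$ and $Y=\alpha(\mathbf S)+\varepsilon$, with independent standard normal errors. Let $(X_1,\mathbf S)$ have density $\{1+(x-1/2)\alpha(\mathbf s)\}/|\Omega|$. For every spline $\zeta$,

$$\mathrm E\{Y-\zeta(\mathbf S)\mid X_1=x\}=|\Omega|^{-1}\Big\{(x-1/2)\|\alpha\|_{L_2}^2-\int_\Omega\zeta\Big\}.$$

The bounds (B.3) and (B.4) hold on this mesh too. The normal equation tested against the fit therefore gives $\|\widehat\alpha\|_*=O_P(1)$.

Local linear smoothing reproduces the displayed affine function. At a fixed $x$, its stochastic error is $O_P\{(nbh)^{-1/2}\}=o_P(1)$ uniformly over bounded $\|\zeta\|_*$, by expansion in an orthonormal basis. Hence, in probability,

$$\widehat\beta_1^{\rm SBL}(3/4)-\widehat\beta_1^{\rm SBL}(1/4)\to\frac{\|\alpha\|_{L_2}^2}{2|\Omega|}>0.$$

The width of (4) tends to zero, so the probability that it covers $\beta_1=0$ tends to zero. ∎
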